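\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Lap}{\text{Lap}}
\newcommand{\Gauss}{\text{Gauss}}
\newcommand{\Exp}{\text{Exp}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\SetPair}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Elementary Proof of the $\alpha$-Wasserstein Mechanism for R\'{e}nyi Pufferfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Yang and Zhang showed that Laplace noise attains $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy, for $\alpha\in(1,\infty]$, when an exponential moment of the transport distance between the priors is small enough. We derive this theorem from one estimate, the one that already proves pure $\epsilon$-pufferfish privacy, with the threshold $e^{\epsilon}$ replaced by a variable $t$. Setting $t=e^{\epsilon}$ gives the order $\alpha=\infty$, and integrating against a power of $t$ gives every finite order. The proof does not invoke H\"{o}lder's or Jensen's inequality, any property of R\'{e}nyi divergence beyond its definition, or a limit in $\alpha$. It applies to every coupling, and it also covers exponential and Gaussian noise.
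\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy asks that the distribution of a published statistic change little when one record is altered~\cite{DMNS}. Pufferfish privacy makes a similar demand when the data remain random even after the secret is fixed~\cite{KM}. The added noise must then hide the difference between two distributions. Song, Wang and Chaudhuri achieved this by scaling Laplace noise to the $\infty$-Wasserstein distance~\cite{SWC}, and Ding obtained the scale from the Kantorovich transport plan~\cite{Ding}.

Following Mironov's relaxation of differential privacy~\cite{Mironov}, Pierquin et al.\ defined R\'{e}nyi pufferfish privacy~\cite{RPP}. For this notion, Ding, Yang and Zhang proved that Laplace noise can be calibrated by a Wasserstein cost whose order equals the R\'{e}nyi order~\cite[Theorem~1]{DYZ}. Their proof uses H\"{o}lder's inequality. The finite orders of their theorem also follow from two earlier results: \cite[Theorem~4.5]{RPP}, which rests on a shift reduction lemma, and the convexity principle of Altschuler and Chewi~\cite[Theorem~3.7]{AC}, which rests on the joint convexity of $f$-divergences. The latter is the shortest route known to us.

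This paper shows that none of these tools is needed, because the proof for $\alpha=\infty$ already contains the finite orders. Its contents are as follows.

\subsubsection{Laplace Noise}
We prove \cite[Theorem~1]{DYZ} for all $\alpha\in(1,\infty]$ and arbitrary priors, using the triangle inequality and the integral of a power function.

\subsubsection{Exponential and Gaussian Noise}
Changing one random variable in that proof gives \cite[Corollary~2]{DYZ} and \cite[Theorem~2]{DYZ}.

Both ingredients have a history. Our estimate is a variant of the one used at the single threshold $e^\epsilon$ in~\cite{Ding}, restated in \cite[Eqs.~(5)--(6)]{Yang}. Balle, Barthe and Gaboardi give related coupling bounds for the hockey-stick divergence~\cite[Section~3]{BBG}. Integration over the threshold underlies the integral representations of divergences in \cite{LV}, \cite[Proposition~3]{SV} and \cite[Theorem~6]{BBG}. The idea of using such a representation in place of Jensen's inequality appears in Liese and Vajda~\cite{LV}; see also~\cite{HT}. Our contribution is the short proof obtained by combining the two ingredients at each output value. No cited result is used in it.

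\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the Laplace theorem, compares the proof with earlier ones, and states the two extensions, whose proofs are in the appendices. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Random variables are written in capitals, and $r_+=\max\{r,0\}$. For positive probability densities $p$ and $q$ on $\Real$, the R\'{e}nyi divergence of order $\alpha\in(1,\infty)$ is
\begin{equation*}
D_\alpha(p\|q)=\frac{1}{\alpha-1}\log\int p(y)\Big(\frac{p(y)}{q(y)}\Big)^{\alpha-1}\dif y ,
\end{equation*}
and $D_\infty(p\|q)=\log\sup_y p(y)/q(y)$. We exchange the order of integration only for nonnegative integrands, as Tonelli's theorem permits.

\section{Preliminary}
\label{sec:prelim}

This section recalls the definitions needed to state the results of~\cite{DYZ}.

\subsection{Setting and R\'{e}nyi Pufferfish Privacy}
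Real-valued data $X$ depend on a secret $S$. An adversary with belief $\rho$ assigns the law $P_{X|s,\rho}$ to $X$ given $S=s$. This law may be discrete, continuous or neither. A randomized version $Y$ of $X$ is released, and a set $\SetPair$ lists the pairs of secrets to be protected. For $\epsilon>0$ and $\alpha\in(1,\infty]$, the release has \emph{$(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy}~\cite{RPP} if
\begin{equation*}
D_\alpha(P_{Y|s_i,\rho}\|P_{Y|s_j,\rho})\le\epsilon,\quad\forall\rho,\ (s_i,s_j)\in\SetPair .
\end{equation*}
The case $\alpha=\infty$ is $\epsilon$-pufferfish privacy.

\subsection{Additive Noise and Couplings}
The release is $Y=X+N$, where $N$ is independent of $(S,X)$ and has one of the following densities.
\begin{itemize}
\item $\Lap(b)$: $P_N(z)=\frac{1}{2b}e^{-|z|/b}$, with $b>0$.
\item $\Exp(\theta)$: $P_N(z)\propto e^{-\eta(\theta)c(z)}$, where $\eta(\theta)>0$ and $c\colon\Real\to[0,\infty)$ is symmetric with $c(u+v)\le c(u)+c(v)$.
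\item $\Gauss(\sigma^2)$: $P_N(z)=\frac{1}{\sqrt{2\pi}\sigma}e^{-z^2/(2\sigma^2)}$, with $\sigma>0$.
\end{itemize}

Given $\rho$ and $(s_i,s_j)$, a \emph{coupling} $\pi$ is the law of a pair $(X,X')$ with $X\sim P_{X|s_i,\rho}$ and $X'\sim P_{X|s_j,\rho}$. We write $\E$ for expectation under $\pi$. For any coupling, the densities of $P_{Y|s_i,\rho}$ and $P_{Y|s_j,\rho}$ are the convolutions
\begin{equation}\label{eq:conv}
p(y)=\E[P_N(y-X)],\qquad q(y)=\E[P_N(y-X')].
\end{equation}
Both are positive and finite, since $P_N$ is positive and bounded.

The results of~\cite{DYZ} are stated for the Kantorovich plan $\pi^*$, the coupling whose distribution function is the minimum of the two marginal distribution functions. We state them for an arbitrary coupling, so the choice $\pi=\pi^*$ gives the original statements.

\section{$\alpha$-Wasserstein Mechanism}
\label{sec:main}

\subsection{Laplace Noise}

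The calibration condition of~\cite{DYZ} is
\begin{equation}\label{eq:cond}
\int e^{\alpha\frac{|x-x'|}{b}}\dif\pi(x,x')\le e^{(\alpha-1)\epsilon}.
\end{equation}
It says that the $L^\alpha(\pi)$ norm of $e^{|x-x'|/b}$ is at most $e^{(1-1/\alpha)\epsilon}$. For $\alpha=\infty$ it is read in this form, as in \cite[Remark~1]{DYZ}, and means that $e^{|X-X'|/b}\le e^\epsilon$ almost surely.

\begin{theorem}[{\cite[Theorem~1]{DYZ}}]\label{thm:lap}
Let $\alpha\in(1,\infty]$. Suppose that for each $\rho$ and $(s_i,s_j)\in\SetPair$, some coupling $\pi$ satisfies \eqref{eq:cond}. Then $Y=X+N$ with $N\sim\Lap(b)$ has $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy.
\end{theorem}

\begin{IEEEproof}
Fix $\rho$, $(s_i,s_j)$ and $\pi$. Put $K=e^{|X-X'|/b}$ and $L(y)=p(y)/q(y)$. The triangle inequality gives
\begin{equation}\label{eq:tri}
P_N(y-X')\ge P_N(y-X)/K .
\end{equation}
Hence, by \eqref{eq:conv}, for every $y$ and every $t>0$,
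\begin{align}
p(y)\Big(1-\frac{t}{L(y)}\Big)
&=\E\big[P_N(y-X)-tP_N(y-X')\big]\nonumber\\
&\le\E\Big[P_N(y-X)\Big(1-\frac{t}{K}\Big)_{\!+}\Big].\label{eq:threshold}
\end{align}
If $\alpha=\infty$, the right side vanishes at $t=e^\epsilon$, so $L(y)\le e^\epsilon$ for all $y$, as required.

If $\alpha<\infty$, let $w(t)=\alpha(\alpha-1)t^{\alpha-2}$. For every $r>0$,
\begin{equation}\label{eq:power}
\int_0^r\!\Big(1-\frac tr\Big)w(t)\dif t=\alpha r^{\alpha-1}-(\alpha-1)r^{\alpha-1}=r^{\alpha-1}.
\end{equation}
Multiply \eqref{eq:threshold} by $w(t)$. Integrate the left side over $0<t<L(y)$ and the right side, which is nonnegative, over all $t>0$. By \eqref{eq:power} with $r=L(y)$ and with $r=K$,
\begin{equation}\label{eq:pointwise}
p(y)L(y)^{\alpha-1}\le\E\big[P_N(y-X)K^{\alpha-1}\big].
\end{equation}
Integrating over $y$, and then using $K\ge1$ and \eqref{eq:cond}, we get
\begin{equation}\label{eq:final}
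e^{(\alpha-1)D_\alpha(p\|q)}\le\E[K^{\alpha-1}]\le\E[K^{\alpha}]\le e^{(\alpha-1)\epsilon}.
\end{equation}
Thus $D_\alpha(p\|q)\le\epsilon$.
\end{IEEEproof}

\subsubsection{Comparison with Existing Proofs}

The proof in~\cite{DYZ} also starts from \eqref{eq:tri}. It then splits the noise density into two fractional powers and applies H\"{o}lder's inequality so that one factor cancels the denominator $q^{\alpha-1}$. The order $\alpha=\infty$ is treated afterwards by a limit.

The convexity principle \cite[Theorem~3.7]{AC} gives, for $\alpha\in(1,\infty)$,
\begin{equation}\label{eq:AC}
e^{(\alpha-1)D_\alpha(p\|q)}\le\E\big[e^{(\alpha-1)\Delta_\alpha(X,X')}\big],
\end{equation}
where $\Delta_\alpha(x,x')=D_\alpha\big(P_N(\cdot-x)\|P_N(\cdot-x')\big)$. The same bound is a case of \cite[Theorem~4.5]{RPP}. Inserting $\Delta_\alpha\le\Delta_\infty\le|x-x'|/b$ yields \eqref{eq:final}. This deduction is brief because the passage from fixed inputs to mixtures, which is the substance of Theorem~\ref{thm:lap}, is quoted as joint convexity. The standard proof of that fact reweights $\pi$ by $P_N(y-x')/q(y)$ for each $y$ and applies Jensen's inequality to $r\mapsto r^\alpha$ under the new measure. The order $\alpha=\infty$ then still needs a limit or an argument of its own.

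The proof above keeps the argument for $\alpha=\infty$ and drops the separate inequality for finite orders. It passes to mixtures in \eqref{eq:threshold} by linearity of expectation and $r\le r_+$, before $\alpha$ has appeared. The order enters through the identity \eqref{eq:power}, and all that remains of convexity is the sign $w\ge0$. The earlier proofs are not long, so the saving lies mainly in the tools required and in the common treatment of all orders.

\begin{remark}[Smaller Scale Parameter]
For finite $\alpha$, the first inequality in \eqref{eq:final} shows that the exponent $\alpha$ on the left of \eqref{eq:cond} can be lowered to $\alpha-1$. So if $b$ satisfies \eqref{eq:cond}, the scale $\frac{\alpha-1}{\alpha}b$ already suffices. At $\alpha=2$ this divides the noise variance by four. The improvement is not new, as it also follows from \eqref{eq:AC}.

No smaller exponent works. For point masses at $x>x'$, we have $L=K$ on $[x,\infty)$, a set of $p$-mass $\frac12$. Hence $e^{(\alpha-1)D_\alpha(p\|q)}\ge\frac12K^{\alpha-1}$. For any fixed $\beta<\alpha-1$, this exceeds $K^\beta$ once $x-x'$ is large.
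\end{remark}

\subsubsection{Exponential Mechanism}

The form of the Laplace density was used only in \eqref{eq:tri}. The next statement therefore needs no new argument; see Appendix~\ref{app:exp}.

\begin{corollary}[{\cite[Corollary~2]{DYZ}}]\label{cor:exp}
Theorem~\ref{thm:lap} holds for $N\sim\Exp(\theta)$ when $|x-x'|/b$ is replaced by $\eta(\theta)c(x-x')$ in \eqref{eq:cond}.
\end{corollary}

\subsection{Gaussian Noise}

The ratio of two distinct shifts of a Gaussian density is unbounded, so $K$ in \eqref{eq:tri} must now depend on $y$. This is allowed, because $y$ is held fixed up to \eqref{eq:pointwise}.

\begin{theorem}[{\cite[Theorem~2]{DYZ}}]\label{thm:gauss}
Let $\alpha\in(1,\infty)$. Suppose that for each $\rho$ and $(s_i,s_j)\in\SetPair$, some coupling $\pi$ satisfies
\begin{equation}\label{eq:condG}
\int e^{\alpha(\alpha-1)\frac{(x-x')^2}{2\sigma^2}}\dif\pi(x,x')\le e^{(\alpha-1)\epsilon}.
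\end{equation}
Then $Y=X+N$ with $N\sim\Gauss(\sigma^2)$ has $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy.
\end{theorem}

Appendix~\ref{app:gauss} contains the calculation.

\section{Conclusion}
\label{sec:conclusion}

The privacy guarantee of the $\alpha$-Wasserstein mechanism follows from the bound \eqref{eq:threshold} on $p-tq$. One value of $t$ gives pure pufferfish privacy, and a weighted integral over $t$ gives R\'{e}nyi pufferfish privacy of each finite order. The argument uses only the marginals of the coupling. Optimal transport is thus needed to choose a coupling that keeps the noise small, but not to prove that the release is private.

\appendices

\section{Proof of Corollary~\ref{cor:exp}}\label{app:exp}

\begin{IEEEproof}
Put $K=e^{\eta(\theta)c(X-X')}\ge1$. Since $c(y-X')\le c(y-X)+c(X-X')$, inequality \eqref{eq:tri} holds. The rest of the proof of Theorem~\ref{thm:lap} applies unchanged.
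\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{IEEEproof}
Fix $\rho$, $(s_i,s_j)$, $\pi$ and $y$. The derivation of \eqref{eq:pointwise} is valid for any random variable $K$ with values in $(0,\infty)$ that satisfies \eqref{eq:tri} at this $y$. With $V=X-X'$, take
\begin{equation*}
K=\frac{P_N(y-X)}{P_N(y-X')}=\exp\Big(\frac{2(y-X)V+V^2}{2\sigma^2}\Big).
\end{equation*}
Completing the square gives
\begin{equation*}
P_N(y-X)K^{\alpha-1}=P_N\big(y-X-(\alpha-1)V\big)\,e^{\alpha(\alpha-1)\frac{V^2}{2\sigma^2}}.
\end{equation*}
Insert this in \eqref{eq:pointwise} and integrate over $y$ to obtain
\begin{equation*}
e^{(\alpha-1)D_\alpha(p\|q)}\le\E\Big[e^{\alpha(\alpha-1)\frac{V^2}{2\sigma^2}}\Big].
\end{equation*}
By \eqref{eq:condG}, $D_\alpha(p\|q)\le\epsilon$.
\end{IEEEproof}

\end{document}
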